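\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}

\title{Deep learning on manifolds via polynomial envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the approximation and risk bounds of Fang, Ohn, Gupta and Lin for extrinsic and intrinsic deep neural networks (eDNNs and iDNNs) on manifolds. It rests on one inequality: a H\"older function of any order is uniformly close to a minimum of finitely many polynomials of fixed degree. A network therefore only has to compute a fixed list of monomials, form linear combinations of them, and return the smallest. It never has to cut off a local approximation or join two of them. One exponential moment bound then gives the regression rate $n^{-2\beta/(2\beta+d)}\log^3n$ for the empirical risk minimizer (ERM) with bounded or clipped output. An example shows that the rate fails without control of the output.
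\end{abstract}

\section{Introduction}

Deep networks are often trained on directions, shapes, covariance matrices and other data that lie on a manifold. The basic guarantee in this setting is that a $\beta$-H\"older function on a $d$-dimensional manifold can be learned at the classical $d$-dimensional rate $n^{-2\beta/(2\beta+d)}$ \cite{stone}, up to logarithms. Fang, Ohn, Gupta and Lin \cite{fang} give this guarantee for two architectures. An eDNN applies a network after an embedding of the manifold, and an iDNN averages networks defined on several tangent spaces. Their proofs are reductions to approximation theorems and an oracle inequality of Schmidt-Hieber \cite{sh19,sh20}, which contain the difficulty.

Much of the work in such approximation theorems goes into making the network use the right Taylor polynomial at each input. This has been done by emulating charts and partitions of unity \cite{sh19,chen}, by cutting polynomials off near the cubes of a grid \cite{nakada}, and by locating the input in a grid, retrieving coefficients and repairing the errors at cell boundaries \cite{naglerlanger,nagler}. We show that this step can be omitted. If $T_z$ is the Taylor polynomial of $g$ at $z$, the set $Z$ is an $h$-net, $q\ge\beta$ is an even integer and $H$ is a suitable constant, then
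\begin{equation}\label{eq:idea}
g(x)=\min_{z\in Z}\big\{T_z(x)+Hh^{\beta-q}|x-z|^q\big\}+O(h^\beta).
\end{equation}
Every expression in braces is a polynomial of bounded degree, and the minimum selects an accurate one.

Our contributions are the following: (1) we derive from \eqref{eq:idea} an approximation bound that depends on the domain only through its covering numbers and its radius; (2) we deduce the approximation theorems of \cite{fang} for every $\beta>0$, with the same orders of depth, width and sparsity and with all parameters in $[-1,1]$; and (3) we prove both risk theorems of \cite{fang} for sub-Gaussian errors and an arbitrary design distribution. No result on neural networks or empirical processes is assumed. Theorems~\ref{thm:ea}--\ref{thm:ir} below correspond to Theorems~1--4 of \cite{fang}. The printed statements there need two corrections of substance: the output of the ERM must be bounded or clipped, and the constants depend on more than the area of the manifold. We show that both corrections are necessary.

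Section~\ref{sec:e} treats eDNNs and contains all the tools. Section~\ref{sec:i} applies them to iDNNs. Section~\ref{sec:ex} gives the two counterexamples, and a short discussion follows.

\section{Extrinsic deep neural networks (eDNNs)}\label{sec:e}

\subsection{eDNNs and circuits}

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. We write $\F(L,P,S)$ for the class of real functions
\[
A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1,
\]
where the $A_l$ are affine, each of the $L$ hidden layers has at most $P$ neurons, at most $S$ weights and biases are nonzero, and all of them lie in $[-1,1]$. This is the class of \cite{fang} with $B=1$. The input dimension will be clear from the context. Let $M$ be a compact manifold of dimension $d\ge1$ and let $J:M\to\R^D$ be an embedding. The eDNN class is
\[
\F_{eDNN}(L,P,S)=\{f\circ J:f\in\F(L,P,S)\}.
\]
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_X$ is the sup norm on $X$, and $[t]_F=\max\{-F,\min\{t,F\}\}$. Constants in $O(\cdot)$ and $\lesssim$ never depend on the accuracy, the sample size, the design distribution or the particular target function.

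One routine device handles the bookkeeping of layers. A \emph{circuit} is a list $u_1,\dots,u_W$ of functions on $\R^D$. Its initial entries are the constant $1$ and the $D$ coordinates. Every later entry is $|u_i|$ or $au_i+bu_j$, where $i\ne j$ are earlier indices and $a,b\in[-1,1]$. The \emph{size} is $W$, the \emph{depth} is the largest number of operations in a chain of dependent entries, and the \emph{output} is $u_W$.

\begin{lemma}\label{lem:circuit}
The output of a circuit of size $W$ and depth less than $L$ belongs to $\F(L,2W,10WL)$.
\end{lemma}

\begin{proof}
Give each hidden layer two neurons for each entry $u$, meant to hold $\sigma(u)$ and $\sigma(-u)$. The first layer computes these values for the initial entries and sets the rest to zero. Each further layer copies the initial entries and recomputes all others from the previous layer. Since $u=\sigma(u)-\sigma(-u)$ and $|u|=\sigma(u)+\sigma(-u)$, this takes at most four weights in $[-1,1]$ per neuron. By induction, entries of depth less than $l$ are correct in layer $l$. Two more weights read off the output.
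\end{proof}

An entry can be doubled by copying it and adding the copy. Hence multiplication by any real number $a$ takes $O(\log(2+|a|))$ entries. The operations
\[
\min\{u,v\}=\tfrac12(u+v)-\tfrac12|u-v|,\qquad [u]_1=\tfrac12|u+1|-\tfrac12|u-1|
\]
take $O(1)$ entries.

\subsection{Approximation analysis for eDNNs}

We first work on a general set, where smoothness is expressed by the conclusion of Taylor's theorem. The following definition is a variant of one in \cite{sh19}.

\begin{definition}\label{def:T}
Let $X\subset\R^D$ be bounded, $\beta>0$ and $H\ge1$. A function $g:X\to[-1,1]$ belongs to $\T^\beta(X,H)$ if for every $z\in X$ there is a polynomial $T_z$, of degree at most $H$ and with coefficients in $[-H,H]$, such that
\[
|g(x)-T_z(x)|\le H|x-z|^\beta\qquad\text{for all }x\in X.
\]
\end{definition}

An \emph{$h$-net} of $X$ is a finite set $Z\subset X$ such that every point of $X$ is within distance $h$ of $Z$. The next lemma is the central step.

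\begin{lemma}\label{lem:env}
Let $g\in\T^\beta(X,H)$, let $Z$ be an $h$-net of $X$, and let $q\ge\beta$ be an even integer. The polynomials $p_z(x)=T_z(x)+Hh^{\beta-q}|x-z|^q$ satisfy
\[
\Big\|g-\min_{z\in Z}p_z\Big\|_X\le2Hh^\beta .
\]
\end{lemma}

\begin{proof}
Fix $x\in X$. For $z\in Z$ and $t=|x-z|/h$,
\[
t^q-t^\beta\le\frac{p_z(x)-g(x)}{Hh^\beta}\le t^q+t^\beta .
\]
The left side is at least $-1$ for every $z$. The right side is at most $2$ for a $z$ nearest to $x$.
\end{proof}

The only other ingredient is Yarotsky's observation \cite{yarotsky} that a fixed polynomial is cheap to approximate. We include a proof.

\begin{lemma}\label{lem:poly}
Fix a bounded set $X\subset\R^D$ and a polynomial $p$. For every $\delta\in(0,1/2]$, some circuit of size $O(\log(1/\delta))$ approximates $p$ within $\delta$ on $X$.
\end{lemma}

\begin{proof}
For $t_0\in[-1,1]$ put $t_k=|t_{k-1}|-2^{-k}$, so that $|t_k|\le2^{-k}$. Squaring the recursion and summing gives
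\[
t_0^2=\sum_{k=1}^m\big(2^{1-k}|t_{k-1}|-4^{-k}\big)+t_m^2 .
\]
Thus $O(m)$ entries compute $t_0^2$ within $4^{-m}$.

The polynomials for which the lemma holds form a vector space that contains $1$ and the coordinates. This space is closed under squaring. Indeed, scale $p$ so that $\|p\|_X\le1/2$ and take for $t_0$ a $\delta$-approximation of $p$. The sum above is then within $2\delta+4^{-m}$ of $p^2$. Since $4uv=(u+v)^2-(u-v)^2$, the space is closed under products, so it contains every polynomial.
\end{proof}

\begin{proposition}\label{prop:main}
Suppose that the bounded set $X\subset\R^D$ has an $h$-net with $O(h^{-d})$ points for every $h\in(0,1]$. There is a constant $C=C(X,d,\beta,H)$ with the following property. If $\eta\in(0,1/2]$ and
\begin{equation}\label{eq:size}
L\ge C\log(1/\eta),\qquad P\ge C\eta^{-d/\beta},\qquad S\ge CL\eta^{-d/\beta},
\end{equation}
then for every $g\in\T^\beta(X,H)$ there is $f\in\F(L,P,S)$ with $|f|\le1$ and $\|f-g\|_X\le\eta$.
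\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:env} with a fixed even $q\ge\max\{\beta,H\}$, with $2Hh^\beta=\eta/2$, and with a net of $\#Z=O(\eta^{-d/\beta})$ points. The coefficients of all the $p_z$ are $O(h^{-q})$. So for one number $\Lambda$ with $1\le\Lambda=O(h^{-q})$ we can write
\[
p_z(x)=\Lambda\sum_{\alpha}a_{z,\alpha}x^\alpha,\qquad\sum_\alpha|a_{z,\alpha}|\le1,
\]
where $x^\alpha$ runs over the monomials of degree at most $q$. Let $m_\alpha$ approximate $x^\alpha$ within $\eta/(2\Lambda)$, as in Lemma~\ref{lem:poly}, and set
\[
f=\Big[\Lambda\min_{z\in Z}\sum_\alpha a_{z,\alpha}m_\alpha\Big]_1 .
\]
Replacing $x^\alpha$ by $m_\alpha$ changes each $p_z$, and hence their minimum, by at most $\eta/2$ on $X$. Clipping does not increase the distance to $g$. Therefore $\|f-g\|_X\le\eta$.

The $m_\alpha$ are computed once. Together with the multiplication by $\Lambda$ and the clipping, they take $O(\log(1/\eta))$ entries. The sums and a binary tree of minima take $O(\#Z)$ entries and add depth $O(1+\log\#Z)$. The circuit thus has size $O(\eta^{-d/\beta})$ and depth $O(\log(1/\eta))$, and Lemma~\ref{lem:circuit} applies.
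\end{proof}

It remains to check the hypotheses on a manifold. Let $r=\lfloor\beta\rfloor$; for integer $\beta$, the convention $r=\beta-1$ works equally well. The H\"older ball $\mathcal C_D^\beta(X,K)$ consists of the functions $g$ that are $r$ times continuously differentiable near $X$ and satisfy
\[
\sum_{\|\alpha\|_1\le r}\|\partial^\alpha g\|_X+\sum_{\|\alpha\|_1=r}\ \sup_{x,z\in X,\ x\ne z}\frac{|\partial^\alpha g(x)-\partial^\alpha g(z)|}{\|x-z\|_\infty^{\beta-r}}\le K .
\]
No bound is imposed away from $X$. In particular, this ball contains the restrictions of the functions in $\mathcal C_D^\beta(\R^D,K)$. Let $\G(X)$ be the set of its members with $\|g\|_X\le1$.

\begin{lemma}\label{lem:taylor}
A compact $d$-dimensional $C^1$ submanifold $X\subset\R^D$ has $h$-nets with $O(h^{-d})$ points for $h\in(0,1]$, and $\G(X)\subset\T^\beta(X,H)$ for some $H=H(X,\beta,K)$.
\end{lemma}

\begin{proof}
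Being locally a graph, $X$ is covered by finitely many relatively open sets that are bi-Lipschitz $C^1$ images of bounded convex subsets of $\R^d$. This gives the nets. If $h_0$ is a Lebesgue number of the cover, it also shows that any $x,z\in X$ with $|x-z|<h_0$ are joined by a $C^1$ path in $X$ of length $\ell\lesssim|x-z|$.

Let $T_z$ be the Taylor polynomial of order $r$ of $g\in\G(X)$ at $z$. Its coefficients are uniformly bounded. The derivatives of $g-T_z$ of order at most $r$ vanish at $z$, and those of order $r$ are bounded by $K\ell^{\beta-r}$ on the path. Integrating $r$ times along the path gives $|g(x)-T_z(x)|\le D^{r/2}K\ell^\beta$. For $|x-z|\ge h_0$ the required estimate holds because $g$ and $T_z$ are uniformly bounded on $X$.
\end{proof}

\begin{theorem}\label{thm:ea}
There is a constant $C=C(J(M),\beta,K)$ such that, for $\eta\in(0,1/2]$ and $L,P,S$ satisfying \eqref{eq:size},
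\[
\sup_{f_0\circ J^{-1}\in\G(J(M))}\ \inf_{f\in\F_{eDNN}(L,P,S),\ |f|\le1}\|f-f_0\|_M\le\eta .
\]
In particular, one can take $L\le c_1\log(1/\eta)$, $P\le c_2\eta^{-d/\beta}$ and $S\le c_3\eta^{-d/\beta}\log(1/\eta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:taylor}, Proposition~\ref{prop:main} applies to $X=J(M)$ and $g=f_0\circ J^{-1}$. Compose the resulting network with $J$.
\end{proof}

The assumption of smooth local coordinates in \cite{fang,sh19} is not needed, since a $C^1$ embedding suffices. The upper limit $1/2$ for $\eta$, which is also that of \cite{sh19}, can be replaced by any number below $1$ by enlarging the constants. Some such limit is needed, because the stated bound on $S$ tends to $0$ as $\eta\to1$.

\begin{remark}
For $\beta\le1$, approximation by an envelope comes from McShane's extension formula \cite{mcshane}. It has been used with ReLU networks for Lipschitz functions \cite{beck,hong}. Bal\'azs \cite{balazs} uses envelopes over a net to estimate Lipschitz functions at the intrinsic rate, and also gives approximation bounds for weakly max-affine functions, which correspond to $q=2$ in Lemma~\ref{lem:env}. Bounding a function by its Taylor polynomial plus a power of the distance is standard in higher-order optimization \cite{nesterov}. What we add is the use of the polynomial penalty $h^{\beta-q}|x-z|^q$ to replace localization in a network, at every order of smoothness. We are not aware of an earlier construction of this kind.
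\end{remark}

\begin{remark}
For general $\beta$, the closest earlier proof is that of Nakada and Imaizumi \cite{nakada}. It also works in ambient coordinates, counts cubes and ends with a maximum. Before taking that maximum, it turns each Taylor polynomial into a trapezoid-shaped function supported near one cube, splits the cubes into well-separated families, and sums within each family. Lemma~\ref{lem:env} removes these steps and the analysis of neighboring cubes. Their construction has constant depth and polynomially growing weights, whereas the class here has logarithmic depth and weights in $[-1,1]$. Sharing one list of monomials among many polynomials is an idea from \cite{petersen,sh20}.
\end{remark}

\subsection{Statistical risk analysis for eDNNs}

Consider the regression model
\begin{equation}\label{eq:model}
y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $|f_0|\le1$, the pairs $(x_i,\epsilon_i)$ are i.i.d., and $x_i$ has an arbitrary law $P_x$ on $M$. The errors are sub-Gaussian: for some $s>0$, we have $\E[e^{t\epsilon_i}\mid x_i]\le e^{s^2t^2/2}$ for all real $t$. This implies $\E[\epsilon_i\mid x_i]=0$ and $\E\epsilon_i^2\le s^2$. The empirical risk and the excess risk are
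\[
\|y-f\|_n^2=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad R(f,f_0)=\int(f-f_0)^2\,dP_x .
\]

Fix $F\ge1$. By an \emph{ERM} over a class we mean a measurably chosen minimizer $\hat f$ of the empirical risk, either over the whole class or over its members with $\|f\|_M\le F$. In both cases we bound the risk of $[\hat f]_F$, which in the second case is $\hat f$ itself. The statements in \cite{fang} mention no output bound, but the oracle inequality quoted in their proof \cite[Lemma~4]{sh20} assumes one, and Section~\ref{sec:circle} shows that it cannot be dropped.

The next lemma uses the exponential moment method of Barron and Cover \cite{barron} and Zhang \cite{zhang}, which handles the noise and the random design together. A \emph{$\delta$-cover} of a class is a finite set of measurable functions that approximates every member within $\delta$ in the sup norm.

\begin{lemma}\label{lem:oracle}
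Assume \eqref{eq:model}. Let $\hat f$ be an ERM over a class that has a $(1/n)$-cover with $\N$ elements and contains a function $f^*$ with $|f^*|\le1$ and $\|f^*-f_0\|_M\le\eta\le1$. Then, with a constant depending only on $s$ and $F$,
\[
\E R([\hat f]_F,f_0)\lesssim\eta^2+\frac{1+\log\N}{n}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=1/(4s^2)$. For a fixed $f$, write $g=f-f_0$ and
\[
\Delta(f)=n\|y-f\|_n^2-\sum_i\epsilon_i^2=\sum_i\big(g(x_i)^2-2\epsilon_ig(x_i)\big),\qquad
\rho(f)=\int\big(1-e^{-\lambda g^2/2}\big)\,dP_x .
\]
The sub-Gaussian bound and independence give
\[
\E e^{-\lambda\Delta(f)}\le\Big(\int e^{-\lambda g^2+2\lambda^2s^2g^2}\,dP_x\Big)^n=(1-\rho(f))^n\le e^{-n\rho(f)} .
\]
Let $\bar f$ be the first element of the cover within $1/n$ of $\hat f$. Summing over the cover gives $\E e^{n\rho(\bar f)-\lambda\Delta(\bar f)}\le\N$, so by Jensen's inequality
\[
n\,\E\rho(\bar f)\le\log\N+\lambda\,\E\Delta(\bar f).
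\]
Since $\hat f$ is an ERM, $\|y-\bar f\|_n\le\|y-f^*\|_n+1/n$. Squaring this yields
\[
\E\Delta(\bar f)\le\E\Delta(f^*)+2\,\E\|y-f^*\|_n+1\le n\eta^2+2(s+1)+1 .
\]
Finally, every $f$ satisfies $([f]_F-f_0)^2\le\min\{g^2,(F+1)^2\}\lesssim1-e^{-\lambda g^2/2}$. Hence
\[
R([\hat f]_F,f_0)\le2R([\bar f]_F,f_0)+2n^{-2}\lesssim\rho(\bar f)+n^{-2},
\]
and the last three displays give the claim.
\end{proof}

A cover is obtained by the usual rounding of parameters, as in \cite[Lemma~5]{sh20}.

\begin{lemma}\label{lem:cover}
On a fixed bounded set $X\subset\R^D$, the class $\F(L,P,S)$ has a $(1/n)$-cover with $\log\N\lesssim S\,(L\log(P+1)+\log n)$.
\end{lemma}

\begin{proof}
Pad all hidden layers to width $P$, and let $Q=P+D+1+\sup_{x\in X}|x|$. By induction, the values in layer $l$ are at most $Q^{l+1}$ in absolute value. Round every parameter toward zero to a multiple of $\delta$. The largest resulting change $e_l$ in layer $l$ satisfies $e_0=0$ and $e_l\le Qe_{l-1}+\delta Q^{l+1}$, so $e_l\le l\delta Q^{l+1}$. The output therefore changes by at most $1/n$ if $1/\delta=n(L+1)Q^{L+2}$. A rounded network is specified by $S$ pairs, each consisting of one of at most $(L+1)Q^2$ positions and one of at most $3/\delta$ values. Thus $\N\le(3(L+1)Q^2/\delta)^S$.
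\end{proof}

We use the network sizes of \cite{fang}:
\begin{equation}\label{eq:tuning}
c_0\log n\le L\lesssim\log n,\qquad n^{\frac d{2\beta+d}}\lesssim P\lesssim n,\qquad S\asymp n^{\frac d{2\beta+d}}\log n .
\end{equation}
The constant $c_0$ must be large enough for the approximation theorem to apply. This requirement is implicit in the proofs of \cite{fang} and explicit in \cite[Theorem~3]{sh19}. The other implied constants are arbitrary.

\begin{theorem}\label{thm:er}
Assume \eqref{eq:model} and \eqref{eq:tuning}, with $c_0$ the constant $C$ of Theorem~\ref{thm:ea}. Every ERM $\hat f_{eDNN}$ over $\F_{eDNN}(L,P,S)$ satisfies
\[
\sup_{f_0\circ J^{-1}\in\G(J(M))}\E R\big([\hat f_{eDNN}]_F,f_0\big)\lesssim n^{-\frac{2\beta}{2\beta+d}}\log^3n .
\]
\end{theorem}

\begin{proof}
Take $\eta=\kappa n^{-\beta/(2\beta+d)}$ with a constant $\kappa\ge1$ so large that \eqref{eq:tuning} implies \eqref{eq:size}. The risk is at most $(F+1)^2$, so we may assume that $n$ is large and $\eta\le1/2$. The network constructed for Theorem~\ref{thm:ea} serves as $f^*$. Lemma~\ref{lem:cover} on $J(M)$ gives $\log\N\lesssim n^{d/(2\beta+d)}\log^3n$. Apply Lemma~\ref{lem:oracle}.
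\end{proof}

\section{Intrinsic deep neural networks (iDNNs)}\label{sec:i}

\subsection{The iDNN architecture}

Now let $M\subset\R^D$ be a compact smooth $d$-dimensional submanifold with a Riemannian metric. Fix base points $o_1,\dots,o_N$ and identify their tangent spaces with $\R^d$ by orthonormal bases. Let $U_k\subset\R^d$ be open sets such that the sets $\exp_{o_k}(U_k)$ cover $M$ and $\exp_{o_k}$ is a diffeomorphism on $U_k$, with inverse $\log_{o_k}$. Let $\tau_1,\dots,\tau_N$ be a partition of unity subordinate to this cover. These data are part of the iDNN architecture of \cite{fang}, which is
\[
\F_{iDNN}(L,P,S)=\Big\{\sum_{k=1}^N\tau_k\cdot(f_k\circ\log_{o_k}):f_1,\dots,f_N\in\F(L,P,S)\Big\}.
\]
The $k$th term is zero outside the support of $\tau_k$. The sets $X_k=\log_{o_k}(\operatorname{supp}\tau_k)\subset\R^d$ are compact. Since the $\tau_k$ are nonnegative and sum to one, any functions $f_k,g_k$ on $X_k$ satisfy
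\begin{equation}\label{eq:convex}
\Big\|\sum_k\tau_k\cdot(f_k\circ\log_{o_k})-\sum_k\tau_k\cdot(g_k\circ\log_{o_k})\Big\|_M\le\max_k\|f_k-g_k\|_{X_k}.
\end{equation}
As in \cite{fang}, this reduces both approximation and covering to the individual tangent spaces.

\subsection{Approximation analysis for iDNNs}

The classes of Definition~\ref{def:T} behave well under composition (compare \cite[Lemma~2]{sh19}), so Proposition~\ref{prop:main} applies in each tangent space.

\begin{theorem}\label{thm:ia}
There is a constant $C$, depending only on $\beta$, $K$, $M$ and the data of the architecture, such that, for $\eta\in(0,1/2]$ and $L,P,S$ satisfying \eqref{eq:size},
\[
\sup_{f_0\in\G(M)}\ \inf_{f\in\F_{iDNN}(L,P,S),\ |f|\le1}\|f-f_0\|_M\le\eta .
\]
In particular, one can take $L\le c_1\log(1/\eta)$, $P\le c_2\eta^{-d/\beta}$ and $S\le c_3\eta^{-d/\beta}\log(1/\eta)$.
\end{theorem}

\begin{proof}
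By Lemma~\ref{lem:taylor}, $f_0\in\T^\beta(M,H)$, with polynomials $T_z$. Fix $k$. The map $\phi=\exp_{o_k}:\R^d\to\R^D$ is smooth. So it is Lipschitz on $X_k$, and its Taylor polynomials $\phi_w$ of order $\lceil\beta\rceil$ have bounded coefficients and satisfy $|\phi(v)-\phi_w(v)|\lesssim|v-w|^\beta$ for $v,w\in X_k$. The $T_z$ are uniformly Lipschitz on bounded sets, and hence
\[
\big|f_0(\phi(v))-T_{\phi(w)}(\phi_w(v))\big|\lesssim|\phi(v)-\phi(w)|^\beta+|\phi(v)-\phi_w(v)|\lesssim|v-w|^\beta .
\]
The polynomials $T_{\phi(w)}\circ\phi_w$ have bounded degree and coefficients. Thus $g_k=f_0\circ\exp_{o_k}$ lies in $\T^\beta(X_k,H')$, with $H'$ independent of $f_0$. As a bounded subset of $\R^d$, the set $X_k$ has $h$-nets with $O(h^{-d})$ points. Proposition~\ref{prop:main} gives networks $f_k$ with $|f_k|\le1$ and $\|f_k-g_k\|_{X_k}\le\eta$. The iDNN they define is bounded by one, and it is within $\eta$ of $f_0=\sum_k\tau_k\cdot(g_k\circ\log_{o_k})$ by \eqref{eq:convex}.
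\end{proof}

\subsection{Statistical risk analysis for iDNNs}

The risk bound follows from the same two lemmas as in the extrinsic case.

\begin{theorem}\label{thm:ir}
Assume \eqref{eq:model} and \eqref{eq:tuning}, with $c_0$ the constant $C$ of Theorem~\ref{thm:ia}. Every ERM $\hat f_{iDNN}$ over $\F_{iDNN}(L,P,S)$ satisfies
\[
\sup_{f_0\in\G(M)}\E R\big([\hat f_{iDNN}]_F,f_0\big)\lesssim n^{-\frac{2\beta}{2\beta+d}}\log^3n .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:convex}, the product of the covers given by Lemma~\ref{lem:cover} on $X_1,\dots,X_N$ yields a $(1/n)$-cover of the iDNN class. Since $N$ is fixed, $\log\N\lesssim n^{d/(2\beta+d)}\log^3n$. Choose $\eta$ as in the proof of Theorem~\ref{thm:er}, let $f^*$ be the iDNN constructed for Theorem~\ref{thm:ia}, and apply Lemma~\ref{lem:oracle}.
\end{proof}

\section{Examples}\label{sec:ex}

These examples justify the two corrections mentioned in the introduction. They play no part in the proofs above. In both, $J$ is the inclusion map.

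\subsection{The circle}\label{sec:circle}

An ERM whose output is neither bounded nor clipped can have diverging risk, for any sub-Gaussian error distribution. Let $M=S^1$ and $f_0=0$, and let $P_x$ put mass $2^{-k}$ on the point $a_k$ with angle $1/k$, for $k\ge1$. Put $m=\lceil2\log_2n\rceil$. With probability tending to one, all inputs lie in $\{a_1,\dots,a_m\}$ and all responses satisfy $|y_i|\le n^2$.

Let $\theta=(m+2)^{-2}$. For $k\le m+1$, the function $\sigma(\langle a_k,x\rangle-\cos\theta)$ equals $1-\cos\theta\asymp m^{-4}$ at $a_k$ and vanishes at all other atoms. Combine these functions with coefficients in $[-1,1]$ and multiply the result by $n^2/(1-\cos\theta)$. This circuit has size $O(\log n)$ and can take any prescribed values in $[-n^2,n^2]$ at $a_1,\dots,a_{m+1}$. By Lemma~\ref{lem:circuit}, it lies in the class specified by \eqref{eq:tuning} when $c_0$ and $n$ are large.

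Prescribe the mean response at each observed atom and the value $n^2$ at $a_{m+1}$. The resulting network minimizes the empirical risk among all functions, yet its excess risk is at least $2^{-m-1}n^4\ge n^2/4$. The same example works for an iDNN with $o_1=(1,0)$ and $\tau_1=1$ on the atoms, using the functions $\sigma(\theta-|v-1/k|)$ of the angle $v$.

\subsection{A long surface of area one}

The constants in Theorems~\ref{thm:ea} and~\ref{thm:ia} cannot depend on $M$ only through its dimensions and area. Let $M_t\subset\R^3$ be a surface of revolution about the first axis, formed by a cylinder of length $t$ with smooth caps, and thin enough to have area one. Let $f_0(x)=\kappa\sin x^{(1)}$, where $x^{(1)}$ is the first coordinate. For a small $\kappa=\kappa(\beta,K)>0$, we have $f_0\in\G(M_t)$ for all $t$.

A function within $\kappa/2$ of $f_0$ changes sign at least $t/\pi-2$ times along a straight segment running the length of the cylinder. A network in $\F(L,P,S)$ has at most $(P+1)^L$ affine pieces on a line, because each hidden layer splits each piece into at most $P+1$. So at the fixed accuracy $\kappa/2$, the size of an eDNN must grow with $t$. For iDNNs, take the two poles as base points and let $\tau_1=1$ on a third of the segment. The map $\log_{o_1}$ sends that part isometrically into a line, and the same count applies.

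\section{Discussion}

The approximation rates for eDNNs and iDNNs both follow from writing a smooth function, up to a small error, as a minimum of polynomials. In the extrinsic case the geometry enters only through Lemma~\ref{lem:taylor}, so the same approximation and risk bounds hold for $\T^\beta(X,H)$ on any bounded set with $h$-nets of size $O(h^{-d})$. We have kept the logarithmic factors of \cite{fang}. Sharper bounds are known for fully connected networks \cite{naglerlanger,nagler}, through longer constructions that encode Taylor coefficients in the digits of the weights. It would be interesting to know whether polynomial envelopes can shorten those proofs too.

\begin{thebibliography}{99}

\bibitem{balazs} G.~Bal\'azs. Near-optimal delta-convex estimation of Lipschitz functions. \emph{J. Mach. Learn. Res.}, 27(134):1--41, 2026.

\bibitem{barron} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37(4):1034--1054, 1991.

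\bibitem{beck} C.~Beck, A.~Jentzen, and B.~Kuckuck. Full error analysis for the training of deep neural networks. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 25(2), 2022.

\bibitem{chen} M.~Chen, H.~Jiang, W.~Liao, and T.~Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery. arXiv:1908.01842, 2019.

\bibitem{fang} Y.~Fang, I.~Ohn, V.~Gupta, and L.~Lin. Intrinsic and extrinsic deep learning on manifolds. arXiv:2302.08606, 2023.

\bibitem{hong} R.~Hong, H.~Ghoukasian, and A.~Kratsios. A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\R^d$. arXiv:2609.03129, 2026.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

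\bibitem{naglerlanger} T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

\bibitem{nakada} R.~Nakada and M.~Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1907.02177.

\bibitem{nesterov} Y.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.}, 186:157--183, 2021.

\bibitem{petersen} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 108:296--330, 2018.

\bibitem{sh19} J.~Schmidt-Hieber. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695, 2019.

\bibitem{sh20} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48(4):1875--1897, 2020.

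\bibitem{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10(4):1040--1053, 1982.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory}, 52(4):1307--1321, 2006.

\end{thebibliography}

\end{document}
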